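# Fixed subset conditional gradient: linearly many correspondences on minor-free road graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Stochastic Subset Conditional Gradient method draws a new subset of correspondences at every step. We ask whether one reweighted subset can serve all steps at once. Suppose that the road graph excludes a fixed minor, for example that it is planar, and that travel times in opposite directions differ by a factor of at most $\beta$. If the demand is symmetric, or if $\beta=1$, then $n\cdot\mathrm{poly}(\beta/\varepsilon)$ correspondences between $n$ zones preserve the value of the linear minimization oracle within a factor $1\pm\varepsilon$. Arbitrary integer demand costs an additional polylogarithmic factor. The subset is computed from the demand alone and works simultaneously for all such graphs and times. In the symmetric case, any sufficiently accurate spectral sparsifier of the demand will do. On a class of two-way road graphs that excludes no minor, $\Omega(n^2)$ correspondences can be necessary.

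**Keywords:** Frank-Wolfe algorithm · Traffic assignment · Spectral sparsification · Excluded minors

## 1 Introduction

A Frank-Wolfe step for the equilibrium flow problem needs a shortest path for each of up to $n^2$ correspondences between $n$ zones. The method of [1, 13], a form of block-coordinate Frank-Wolfe [17], updates a random subset of them, but it keeps all correspondences and eventually visits each one. We ask whether almost all of them can be discarded before the first step. The remaining ones must then represent the demand under travel times that are not yet known.

Sparsification of sums of norms [14] does not apply, because shortest travel time is concave in the link times. Spectral sparsifiers [4] preserve weighted sums of squared Euclidean distances, and hence of $\ell_1$ distances, with $O(n/\varepsilon^2)$ pairs. Minor-free metrics are within a constant factor of squared Euclidean distances [15, 19], so their sums are preserved up to a constant factor. That argument cannot give $1+\varepsilon$, since already the metric of $K_{2,3}$ is not squared Euclidean. For uniform demand, fixed sets of pairs are known as universal approximators [3, 20]. We know of no earlier result giving $1+\varepsilon$ with linearly many pairs for planar metrics, even for uniform demand.

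We prove the following. Items 1–3 assume an excluded minor and bounded asymmetry of travel times.

1. Shortest travel time is approximated within $1\pm\varepsilon$ by an inner product of two Hölder continuous maps (Theorem 1).
2. For fixed accuracy, $O(n)$ correspondences preserve the oracle value when the demand or the times are symmetric. For general integer demand, the bound grows by a polylogarithmic factor (Theorem 2). The size of the road graph does not enter.
3. Frank-Wolfe on this subset approximates the equilibrium of the full problem (Theorem 3).
4. The excluded minor is necessary, and for general demand so is bounded asymmetry (Theorem 4).

## 2 Problem statement

Let $(V,\mathcal E)$ be a strongly connected directed road graph with a set $Z\subseteq V$ of $n$ zones. A *road* is an edge of the underlying undirected graph. A *demand* $d$ assigns a number $d_{ij}\ge0$ to each ordered pair of distinct zones. The pairs with $d_{ij}>0$ are its *correspondences*.

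Let $\mathcal X(d)$ be the set of link flows obtained by splitting each $d_{ij}$ among paths from $i$ to $j$. The equilibrium problem is

$$\Psi(f)=\sum_{e\in\mathcal E}\int_0^{f_e}\tau_e(z)\,dz\longrightarrow\min_{f\in\mathcal X(d)},$$

where the functions $\tau_e$ are nonnegative, continuous and nondecreasing.

### 2.1 The Frank-Wolfe oracle

For link times $t\ge0$, let $T(u,v)$ be the shortest travel time from $u$ to $v$. The value of the linear minimization oracle is

$$\Phi_d(t)=\min_{s\in\mathcal X(d)}\langle t,s\rangle=\sum_{i,j}d_{ij}T(i,j).$$

We look for a demand $d'$, supported on few correspondences of $d$, such that

$$|\Phi_{d'}(t)-\Phi_d(t)|\le\varepsilon\,\Phi_d(t)\tag{1}$$

for all admissible road graphs and times.

## 3 Fixed subset conditional gradient

Fix $h\ge4$ and $\beta\ge1$. Constants in $O(\cdot)$ depend only on $h$.

**Assumption 1.** The underlying undirected graph has no $K_h$ minor. Planar graphs satisfy this with $h=5$.

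**Assumption 2.** $T(v,u)\le\beta\,T(u,v)$ for all $u,v\in V$.

Assumption 2 allows one-way streets if the way back is not too long. It holds with $\beta=1$ when every road has the same time in both directions.

For $x,y\in\mathbb R^Z$, put

$$E_d(x)=\sum_{i,j}d_{ij}(x_i-x_j)^2,\qquad B_d(x,y)=\sum_{i,j}d_{ij}\,x_i(y_j-y_i).$$

Following [9], call $d'$ *$\eta$-close* to $d$ if

$$|B_{d'}(x,y)-B_d(x,y)|\le\eta\sqrt{E_d(x)E_d(y)}\quad\text{for all }x,y.\tag{2}$$

The next lemma is essentially known. Part (b) is the short-cycle argument of [8], which we repeat because our demand need not be balanced at each zone.

**Lemma 1.** *Let $0<\eta<1$. There is an $\eta$-close demand $d'$, supported on correspondences of $d$, of the following size.*

*(a) If $d$ is symmetric, then $d'$ is symmetric, has $O(n/\eta^2)$ correspondences, and is found in deterministic polynomial time.*

*(b) If $d$ has integer entries at most $U$, then $d'$ has $O(n\eta^{-2}\log^4(2nU))$ correspondences and is found in expected polynomial time.*

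*Proof.* (a) The theorem of [4] gives a symmetric reweighting of this size with $|E_{d'}-E_d|\le\eta E_d$. For symmetric demand, $-2B_d$ is the symmetric bilinear form of $E_d$. Hence (2) holds.

(b) Put $\lambda=\log_2(2nU)$. Using binary expansions, write $d$ as at most $n^2\lambda$ arcs whose weights are powers of two. While the number $N$ of arcs exceeds $Cn\lambda^4/\eta^2$, with $C$ a large constant, we perform the round below. Each round removes at least $N/8$ arcs and at most doubles any weight. So there are $O(\lambda)$ rounds and $O(\lambda)$ distinct weights.

Let $L$ be the matrix of the current form $E$, and let $L^+$ be its pseudoinverse. An arc $(i,j)$ of weight $a$ has leverage $a(e_i-e_j)^\top L^+(e_i-e_j)$. The leverages sum to at most $n$, so at least $N/2$ arcs have leverage at most $2n/N$.

A multigraph with $2n$ edges contains a subgraph of minimum degree at least three, and hence a cycle of length at most $2\lambda$. Ignoring directions, we can therefore cover $N/2-O(n\lambda)\ge N/4$ of these arcs by arc-disjoint short cycles, each with a single weight.

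Orient each cycle uniformly at random. Double its forward arcs and delete its backward arcs. Consider a cycle $S$ with weight $a$ and vertices $v_1,v_2,\dots$, and let $u_k$ be the tail of its arc between $v_k$ and $v_{k+1}$. The change of $B(x,y)$ is $\pm x^\top M_Sy$, where

$$x^\top M_Sy=a\sum_k(x_{u_k}-x_{v_1})(y_{v_{k+1}}-y_{v_k}).$$

We may subtract $x_{v_1}$ because the increments of $y$ sum to zero. By Cauchy–Schwarz,

$$|x^\top M_Sy|\le2\lambda\sqrt{x^\top L_Sx\cdot y^\top L_Sy},$$

where $L_S$ is the contribution of $S$ to $L$.

Put $X_S=L^{+/2}M_SL^{+/2}$ and $P_S=L^{+/2}L_SL^{+/2}$. Then $\|P_S\|\le4\lambda n/N$ and $\sum_SP_S\preceq I$. Both $X_SX_S^\top$ and $X_S^\top X_S$ are at most $4\lambda^2\|P_S\|P_S$, so their sums have norm at most $\sigma^2=16\lambda^3n/N$. The matrix Rademacher inequality [21] gives

$$\Pr\Big[\big\|\textstyle\sum_S\pm X_S\big\|\ge\theta\Big]\le2n\,e^{-\theta^2/(2\sigma^2)}.$$

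With probability at least $3/4$, the new demand is thus $\theta$-close to the current one, where $\theta=O(\lambda^2\sqrt{n/N})$. By symmetry, at least half of the covered arcs disappear with probability at least $1/2$. We repeat the draw until both events occur.

The values $\theta$ grow geometrically and sum to at most $\eta/4$. A round adds a circulation, so it preserves $\sum d_{ij}(x_j^2-x_i^2)=2B_d(x,x)+E_d(x)$. Hence it increases $E$ by a factor of at most $1+2\theta$, and $E\le2E_d$ throughout. Adding the errors of all rounds gives (2). □

With the constant $a_h$ of Theorem 2, the method is as follows.

**Algorithm 1** Fixed Subset Frank–Wolfe

```
η := a_h (ε/β)^{h(h+1)}
d' := sparse demand of Theorem 2, built by Lemma 1 with accuracy η
choose f_0 ∈ X(d')
for k = 0, 1, 2, ...
    s_k := argmin_{s ∈ X(d')} ⟨τ(f_k), s⟩
    γ_k := argmin_{γ ∈ [0,1]} Ψ(f_k + γ(s_k − f_k))
    f_{k+1} := f_k + γ_k (s_k − f_k)
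```

## 4 Method accuracy

### 4.1 Auxiliary results

We use two published facts about graphs without a $K_h$ minor.

**Fact A** (shortcut partitions [6]). There is an integer $c=c(h)\ge1$ with the following property. For positive edge lengths and any $\Delta>0$, the vertices can be partitioned into connected clusters of diameter at most $\Delta$, so that vertices at distance at most $\Delta$ lie in clusters at most $c$ edges apart in the graph of contracted clusters.

Given a numbering of the vertices of an unweighted graph, let $W_\ell(u)$ be the set of vertices $q$ such that some walk from $u$ to $q$ with at most $\ell$ edges has $q$ as its least vertex.

**Fact B** (weak colouring numbers [12]). For every $\ell$ there is a numbering such that, for all $u$,

$$|W_\ell(u)|\le w_\ell:=\binom{\ell+h-2}{h-2}(h-3)(2\ell+1).$$

Concatenating two walks shows that

$$p,q\in W_\ell(u),\quad q\le p\quad\Longrightarrow\quad q\in W_{2\ell}(p).\tag{3}$$

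The factorization norm $\gamma_2(M)$ is the least $\Gamma$ such that $M(u,v)=\langle F(u),G(v)\rangle$ for some vectors with $\|F(u)\|^2,\|G(v)\|^2\le\Gamma$. It has three elementary properties.

- **(N1)** It is subadditive, and submultiplicative under entrywise products. Use direct sums and tensor products.
- **(N2)** If $M$ has entries in $[-1,1]$ and at most $P$ distinct nonzero rows, then $\gamma_2(M)\le\sqrt P$. Assign a basis vector to each distinct row and rescale.
- **(N3)** If $M_p$ is supported on $S_p\times S_p$ and each point lies in at most $w$ sets $S_p$, then $\gamma_2(\sum_pM_p)\le w\max_p\gamma_2(M_p)$. Use a direct sum of factorizations that vanish outside $S_p$.

The following lemma is the known VC-dimension bound for balls [7, 18]. It is used to count rounded distance vectors in [16].

**Lemma 2.** *Consider a digraph with positive times that satisfies Assumption 1. Fix $N$ questions of the form "is $T(u,q_i)\le\theta_i$?". The vertices $u$ give at most $(N+1)^{h-1}$ different lists of answers.*

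*Proof.* By the Sauer–Shelah lemma, it suffices to show that no $h$ questions receive all possible answers. Suppose that questions $1,\dots,h$ do. Take $R>\max_i\theta_i$, and attach a new leaf $v_i$ to $q_i$ by an arc of time $R-\theta_i$. Question $i$ now asks whether $T(u,v_i)\le R$.

Assign each vertex that can reach some $v_i$ to the nearest one, breaking ties by index. The resulting $h$ cells are connected. For $i\ne j$, take a vertex $u$ that answers yes exactly to $i$ and $j$. The shortest paths from $u$ to $v_i$ and $v_j$ meet no third cell $k$, since otherwise $T(u,v_k)\le R$. Thus cells $i$ and $j$ are adjacent. This gives a $K_h$ minor, which attaching leaves cannot create. □

Put $P_\ell=(w_{2\ell}(\ell+1)+1)^{h-1}$. Weak colourings were used for distance sketches in [10] and were adapted to weighted graphs in [5]. Together with Lemma 2 they give a polynomial bound on $\gamma_2$.

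**Lemma 3.** *In an unweighted graph without a $K_h$ minor, the indicator matrix of $\mathrm{dist}(u,v)\le\ell$ has $\gamma_2\le w_{2\ell}\sqrt{P_\ell}$.*

*Proof.* Number the vertices by Fact B for radius $2\ell$, and put $S_p=\{u:p\in W_\ell(u)\}$. If $\mathrm{dist}(u,v)\le\ell$, let $p(u,v)$ be the least vertex $q$ with

$$\mathrm{dist}(u,q)+\mathrm{dist}(q,v)\le\ell.\tag{4}$$

Every vertex of the corresponding walk also satisfies (4). Hence $u,v\in S_{p(u,v)}$.

Let $M_p$ be the indicator of $p(u,v)=p$. For $u,v\in S_p$, implication (3) shows that $p(u,v)=p$ exactly when $p$ is the least vertex *of $W_{2\ell}(p)$* satisfying (4). So the row of $u\in S_p$ is determined by the questions $\mathrm{dist}(u,q)\le\theta$, for $q\in W_{2\ell}(p)$ and $\theta=0,\dots,\ell$. Lemma 2 and (N2) give $\gamma_2(M_p)\le\sqrt{P_\ell}$. Now apply (N3) to $\sum_pM_p$. □

### 4.2 Travel time as an inner product

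**Theorem 1.** *Let Assumptions 1 and 2 hold, with $t>0$ and $0<\varepsilon\le1$. There are maps $F,G$ from $V$ to a Euclidean space such that, for all $u,v$,*

$$|\langle F(u),G(v)\rangle-T(u,v)|\le\varepsilon\,T(u,v),$$

$$\|F(u)-F(v)\|^2\le K\,T(u,v),\qquad\|G(u)-G(v)\|^2\le K\,T(u,v),$$

*where $K=O\big((\beta/\varepsilon)^{h^2+h-1}\big)$.*

*Proof.* Make every road $xy$ two-way, with times $T(x,y)$ and $T(y,x)$. This does not change $T$. Call the larger of the two times the *length* of the road, and let $\varrho$ be the resulting undirected metric. Then $T\le\varrho\le\beta T$. In particular, $T$ is 1-Lipschitz in each argument with respect to $\varrho$.

Let $\varphi(x)=2x-1$ on $[1/2,1]$, let $\varphi(x)=2-x$ on $[1,2]$, and let $\varphi=0$ elsewhere, including at $\infty$. This function is 2-Lipschitz and satisfies

$$\sum_{r\in2^{\mathbb Z}}r\,\varphi(x/r)=x\qquad(x\ge0).\tag{5}$$

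Steps 1–3 approximate the term $r=1$. Put

$$\Delta=1/\lceil320c/\varepsilon\rceil,\qquad\ell=c\lceil5\beta/\Delta\rceil=O(\beta/\varepsilon).$$

*Step 1: clusters.* Subdivide each road into equal two-way pieces of length at most $\Delta/2$. This preserves both assumptions and all old distances. Apply Fact A. Write $[u]$ for the cluster of $u$, and choose a vertex $z_p$ in each cluster $p$. If $[x]$ and $[y]$ are at most $j\ge1$ edges apart, then

$$\varrho(x,y)\le(j+1)\Delta+j\Delta/2\le3j\Delta.\tag{6}$$

Suppose that $T(u,v)\le2$. A fastest path from $u$ to $v$ has length at most $2\beta$, so it splits into at most $5\beta/\Delta$ pieces of length at most $\Delta$. Join the clusters of the two ends of each piece by at most $c$ edges. We obtain a walk $\pi_{uv}$ from $[u]$ to $[v]$ with at most $\ell$ edges. For each cluster $q$ on this walk, (6) places $z_q$ within $3c\Delta$ of the fastest path. Therefore

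$$T(u,z_q)+T(z_q,v)\le T(u,v)+6c\Delta\le3.\tag{7}$$

*Step 2: an approximation of small norm.* The cluster graph has no $K_h$ minor. Number it by Fact B for radius $2\ell$. Let $A_p(u,v)$ be the indicator that some walk from $[u]$ to $[v]$ with at most $\ell$ edges uses only clusters numbered at least $p$. Lemma 3, applied to the subgraph on these clusters, gives $\gamma_2(A_p)\le w_{2\ell}\sqrt{P_\ell}$.

The difference $\chi_p=A_p-A_{p+1}$ indicates that $p$ is the largest index with $A_p(u,v)=1$. In that case the walk passes through $p$, so $p\in W_\ell([u])\cap W_\ell([v])$.

Let $x^\uparrow$ denote $x$ rounded up to a multiple of $\Delta$ if $x\le3$, and $\infty$ otherwise. Define

$$T_p(u,v)=\min_{q\in W_{2\ell}(p)}\big(T(u,z_q)^\uparrow+T(z_q,v)^\uparrow\big).$$

Set $\widetilde T(u,v)=T_p(u,v)$ if $\chi_p(u,v)=1$, and $\widetilde T(u,v)=\infty$ if there is no such $p$. Clearly $\widetilde T\ge T$.

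If $T(u,v)\le2$, let $q$ be the least cluster on $\pi_{uv}$. Then $A_q(u,v)=1$, so $p$ exists and $q\le p$. Both $p$ and $q$ lie in $W_\ell([u])$, so $q\in W_{2\ell}(p)$ by (3). Now (7) gives

$$\widetilde T(u,v)\le T(u,v)+8c\Delta\quad\text{whenever }T(u,v)\le2.\tag{8}$$

Hence $|\varphi(\widetilde T)-\varphi(T)|\le16c\Delta$ for all pairs.

The row of $u$ in $\varphi(T_p)$ is determined by at most $w_{2\ell}(3/\Delta+1)$ questions as in Lemma 2. So this matrix has at most $P_\ell$ distinct rows. Since $\varphi(\widetilde T)=\sum_p\chi_p\,\varphi(T_p)$ entrywise, (N1)–(N3) give

$$\gamma_2(\varphi(\widetilde T))\le\Gamma:=2w_{2\ell}^2P_\ell=O(\ell^{h^2+h-2}).$$

Fix a corresponding factorization $\varphi(\widetilde T(u,v))=\langle F_0(u),G_0(v)\rangle$.

*Step 3: smoothing.* We use the neighbourhood cover of [11]. Renumber the clusters by Fact B for radius $2c$, and put

$$S_p=\{u:p\in W_{2c}([u])\},\qquad\psi_p(u)=\min\{1,\ \varrho(u,V\setminus S_p)/\Delta\},$$

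where $\varrho(u,\emptyset)=\infty$. Each $\psi_p$ is $1/\Delta$-Lipschitz. At any vertex, at most $w_{2c}=O(1)$ of these functions are nonzero.

Given $u$, let $p$ be the least cluster within $c$ edges of $[u]$. If $\varrho(u,x)\le\Delta$, Fact A gives a walk from $[x]$ through $[u]$ to $p$ that has at most $2c$ edges and stays within $c$ edges of $[u]$. Thus $x\in S_p$ for all such $x$, and $\psi_p(u)=1$.

The probability vectors $\mu_u(p)=\psi_p(u)/\sum_q\psi_q(u)$ therefore satisfy

$$\|\mu_u-\mu_v\|_1\le\min\{2,\ 4w_{2c}\,\varrho(u,v)/\Delta\}.$$

By (6), $\mu_u(p)>0$ implies $\varrho(u,z_p)\le6c\Delta$. Define

$$F_1(u)=\sum_p\mu_u(p)F_0(z_p),\qquad G_1(u)=\sum_p\mu_u(p)G_0(z_p).$$

Then $k_1(u,v)=\langle F_1(u),G_1(v)\rangle$ is an average of values $\varphi(\widetilde T(z_p,z_q))$ with $|T(z_p,z_q)-T(u,v)|\le12c\Delta$. We obtain three properties.

- **(i)** $|k_1(u,v)-\varphi(T(u,v))|\le40c\Delta\le\varepsilon/8$.
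- **(ii)** $k_1(u,v)=0$ unless $1/4<T(u,v)<4$. Indeed, if $T(u,v)\le1/4$, then (8) makes every value of $\widetilde T$ in the average at most $1/4+20c\Delta\le1/2$. If $T(u,v)\ge4$, every such value exceeds 2.
- **(iii)** $\|F_1(u)-F_1(v)\|^2\le O(\Gamma)\min\{1,\varrho(u,v)/\Delta\}^2$, and the same holds for $G_1$.

*Step 4: all scales.* We combine scales as in Assouad's embedding [2]. Take the finitely many $r\in2^{\mathbb Z}$ for which some pair of original vertices has $1/4<T/r<4$. For each of them, apply Steps 1–3 to the times $t/r$, and restrict the resulting maps $F_r,G_r$ to the original vertices. Put

$$F=\bigoplus_r\sqrt r\,F_r,\qquad G=\bigoplus_r\sqrt r\,G_r.$$

By (5), (i) and (ii),

$$|\langle F(u),G(v)\rangle-T(u,v)|\le\frac\varepsilon8\sum_{r<4T(u,v)}r\le\varepsilon\,T(u,v).$$

For $a\ge0$ we have $\sum_rr\min\{1,a/r\}^2\le4a$. Hence (iii) gives

$$\|F(u)-F(v)\|^2\le O(\Gamma)\,\varrho(u,v)/\Delta\le O(\Gamma\beta/\Delta)\,T(u,v),$$

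and likewise for $G$. This is the stated value of $K$. □

### 4.3 The subset and the equilibrium

**Theorem 2.** *There is $a_h\in(0,1)$ with the following property. Let $0<\varepsilon\le1$ and $\eta=a_h(\varepsilon/\beta)^{h(h+1)}$. Every demand $d'$ that is $\eta$-close to $d$ satisfies (1), simultaneously for all road graphs containing $Z$ and all times that obey Assumptions 1 and 2.*

*In particular, (1) is achieved by a reweighted subset of*

*(a) $O\big(n(\beta/\varepsilon)^{2h(h+1)}\big)$ correspondences, found deterministically, if $d$ is symmetric or $\beta=1$;*

*(b) $O\big(n(\beta/\varepsilon)^{2h(h+1)}\log^4(2nU)\big)$ correspondences, if $d$ has integer entries at most $U$.*

*Proof.* We may assume $t>0$. Otherwise, make the roads two-way as above, add a small constant to all times, and pass to the limit.

Apply Theorem 1 with accuracy $\varepsilon/4$, and put $k(i,j)=\langle F(i),G(j)\rangle$. Since $k(i,i)=0$, we have $k(i,j)=\langle F(i),G(j)-G(i)\rangle$. Apply (2) to each pair of coordinate functions $F^a,G^a$, and then use Cauchy–Schwarz:

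$$\Big|\sum_{i,j}(d'_{ij}-d_{ij})k(i,j)\Big|\le\eta\sum_a\sqrt{E_d(F^a)E_d(G^a)}\le\eta K\,\Phi_d(t).$$

Choose $a_h$ so that $\eta K\le\varepsilon/4$. Both demands are nonnegative and $|k-T|\le\varepsilon T/4$. Therefore

$$\frac{1-\varepsilon/2}{1+\varepsilon/4}\,\Phi_d(t)\le\Phi_{d'}(t)\le\frac{1+\varepsilon/2}{1-\varepsilon/4}\,\Phi_d(t),$$

which implies (1).

The sizes follow from Lemma 1. If $\beta=1$ and $d$ is not symmetric, apply Lemma 1(a) to $(d+d^\top)/2$ and multiply $d$ by the same symmetric reweighting factors. Symmetrizing a demand does not change $\Phi$ when $T$ is symmetric. □

**Theorem 3.** *Let Assumption 1 hold and let $d'$ be as in Theorem 2. Let $f^*$ be an equilibrium for $d$, and put $t^*=\tau(f^*)$. Let $f_k\in\mathcal X(d')$ have times $t_k=\tau(f_k)$ and Frank-Wolfe gap $g_k=\langle t_k,f_k\rangle-\Phi_{d'}(t_k)$. If $t^*$ and $t_k$ satisfy Assumption 2, then*

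$$-\varepsilon\,\Phi_d(t^*)\le\Psi(f_k)-\Psi(f^*)\le g_k+\varepsilon\,\Phi_d(t_k),$$

$$\langle\tau(f_k)-\tau(f^*),\,f_k-f^*\rangle\le g_k+\varepsilon\big(\Phi_d(t_k)+\Phi_d(t^*)\big).$$

*Proof.* Optimality of $f^*$ gives $\langle t^*,f^*\rangle=\Phi_d(t^*)$. By feasibility and (1),

$$\langle t_k,f_k-f^*\rangle\le g_k+\Phi_{d'}(t_k)-\Phi_d(t_k)\le g_k+\varepsilon\,\Phi_d(t_k),$$

$$\langle t^*,f_k-f^*\rangle\ge\Phi_{d'}(t^*)-\Phi_d(t^*)\ge-\varepsilon\,\Phi_d(t^*).$$

By convexity, $\Psi(f_k)-\Psi(f^*)$ lies between these two inner products. Subtracting the second inequality from the first gives the remaining claim. □

When $\Psi$ is strongly convex, the second estimate bounds $\|f_k-f^*\|^2$. The flow $f_k$ estimates the equilibrium link loads. It routes $d'$, and need not belong to $\mathcal X(d)$.

## 5 Counterexamples

**Theorem 4.** *(a) Suppose that a two-way road graph has a $K_n$ minor. There are $n$ zones and a symmetric demand such that every $d'$ satisfying (1), with $\varepsilon=1/5$ and for all symmetric times, has at least $n(n-1)/4$ correspondences.*

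*(b) For even $n$, there are a planar road graph and a demand with $n^2/4$ correspondences such that no proper reweighted subset satisfies (1) for all $t\ge0$ with any $\varepsilon<1$.*

*Proof.* (a) Place one zone in each branch set of the minor. Put $d_{ij}=1/2$ and $N=\binom n2$. Give time 0 to roads inside branch sets. Select one road between each two branch sets and give it time 1 or 2. Give time 2 to all other roads. The distance between two zones then equals the time of their selected road.

Suppose that $d'$ uses $s$ unordered pairs. First give all selected roads time 1, so that $\Phi_d=N$. Then raise the times of the unused pairs to 2, so that $\Phi_d=2N-s$. The value $\Phi_{d'}$ does not change. Hence $\frac45(2N-s)\le\frac65N$, which gives $s\ge N/2$.

(b) Take $n/2$ origins and $n/2$ destinations, with unit demand from each origin to each destination. Join every zone to two hubs $a$ and $b$ by two-way roads. This is the planar graph $K_{2,n}$.

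Fix a correspondence $(i,j)$. Give time 1 to the links $i\to a$ and $b\to j$, to all links entering origins, and to all links leaving destinations. Give time 0 to the other links. Then $T(i,j)=1$, while every other correspondence has a route of time 0. So (1) forces $d'_{ij}>0$. □

## 6 Conclusion

For symmetric times and fixed $\varepsilon\le1/5$, Theorems 2 and 4 give a dichotomy for classes of two-way road graphs. If the class excludes a minor, a single subset of $O(n)$ correspondences serves the whole class. Otherwise $\Omega(n^2)$ correspondences can be needed, even when the graph is known in advance.

The result is theoretical, and we report no experiments. The exponent of $1/\varepsilon$ is 60 for planar graphs and has not been optimized. The subset reduces the number of point-to-point shortest paths and stored route sets, but it need not reduce the number of origins. The best exponent remains open, as does the need for the logarithmic factor when both demand and times are asymmetric.
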